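\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal D_n}
\newcommand{\B}{\mathcal B}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Ex}{\mathcal E_n}
\newcommand{\Risk}{\mathcal R}

\title{The Exact Cost of Learning the Sampling Rule for\\ Costly Outcomes in Blinded Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

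\begin{document}
\maketitle

\begin{abstract}
When the primary outcome of a randomized trial is expensive, a blinded statistician can measure it in a subsample, with probabilities learned from earlier measurements. Wang, Zhang, Yang and Li (2026) bounded the variance lost through this learning. Their quadratic bound requires that no probability is truncated. In parametric models their excess variance over the oracle is of order $n^{-1/2}$, or $n^{-1/3}$ with truncation. We prove a quadratic bound, with a sharp constant, that needs no condition on truncation. We then find the smallest excess that can be achieved. In a regular parametric model near the null, the minimax excess over all blinded adaptive designs and all sampling-unbiased estimators is $\{4\tr(I^{-1}H)+o(1)\}/n$. Here $I$ is the information under oracle sampling and $H$ is the curvature of the variance. Truncation is allowed, and a design with two updates comes arbitrarily close to the constant. For models learned at rate $m^{-\gamma}$ from $m$ outcomes, a design with one update improves the excess from $n^{-\gamma/(1+\gamma)}$ to $n^{-\gamma}$. A finite-sample converse shows that no blinded design improves on the minimax learning rate.
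\end{abstract}

\section{Introduction}

Laboratory assays, central image review and event adjudication can cost far more than the rest of a participant's data. If cheaper variables predict such an outcome, a trial can measure it for only some participants and still compare the arms without bias. The precision of the comparison depends on who is measured. The best choice must usually be learned from the measurements themselves.

The standard analysis uses augmented inverse probability weighting \citep{RRZ}. The best probabilities are proportional to the residual standard deviation, as in Neyman allocation \citep{Neyman,GYR}. Multiwave designs estimate this quantity from early waves \citep{MC,CL,KB}, and active inference updates it as outcomes arrive \citep{ZC}.

\citet{WZYL} studied the problem when the statistician who selects outcomes does not have the treatment code. Their Theorem~5 bounds the loss from a fitted sampling rule. The bound is linear in the error of the residual variance, and a quadratic bound is proved when neither the fitted nor the optimal probabilities are truncated. Their Corollary~7 adds the cost of an initial sample. If the loss after $m$ outcomes is of order $m^{-\gamma}$, the excess over the oracle, on the scale of $n$ times the variance, is of order $n^{-\gamma/(1+\gamma)}$. They give no lower bound on the cost of learning.

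Similar questions have been studied for adaptive treatment assignment \citep{Zhao,LSZ}. \citet{LS} use a quadratic bound at an interior optimum and a logarithmic number of batches, and obtain second-order rates that are minimax up to logarithmic factors. \citet{HHK} and \citet{LO} pool the pilot with later batches and prove first-order optimality, the latter with sample splitting at the design stage. A recent preprint on subsampling treats the pilot as part of a single Poisson sample, which makes its cost quadratic in the pilot fraction \citep{Pool}. These papers do not treat blinded outcome sampling.

We improve the results of \citet{WZYL} in three ways. First, the quadratic bound holds with truncation and with residual variances that may vanish (Theorem~\ref{thm:quad}). Second, and this is our main result, we identify the minimax excess in parametric models near the null, including its constant (Theorem~\ref{thm:exact}). It is of order $1/n$. The lower bound covers every blinded design, with any number of updates and any dependence between draws, and every sampling-unbiased estimator. Third, for general models one update gives the rate $n^{-\gamma}$ (Corollary~\ref{cor:rate}), and the minimax learning risk is a lower bound for every design (Theorem~\ref{thm:general}).

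Several tools are borrowed. Our designs combine permanent random numbers \citep{BEJ} with cross-fitting \citep{DML} and the pooling idea just described. The parametric lower bound starts from an adaptive form of the inequality of \citet{GJ} and ends with a local asymptotic normality argument \citep{vdV}. The general lower bound is related to the representation of unbiased treatment effect estimators by leave-one-out predictions in \citet{Spiess}, where the design is fixed.

Section~\ref{sec:design} defines the designs, and Section~\ref{sec:estimation} establishes the validity of the estimator. Section~\ref{sec:choosing} contains the upper and lower bounds and a summary of the procedure. Section~\ref{sec:discussion} lists limitations. All proofs are collected in Appendix~\ref{app:proofs}.

\section{Trial and sampling design}
\label{sec:design}

Participant $i$ has treatment $A_i\in\{0,1\}$, auxiliary variables $X_i$ and costly outcome $Y_i$. The complete data $\D$ consist of $n\geq2$ independent triples from a trial law $P$ with $\Prb(A=1)=1/2$ and $\E Y^4<\infty$. The pooled law $Q$ is the law of $(X,Y)$. Put
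\[
\tau(P)=\operatorname{ess\,sup}|2\Prb(A=1\mid X,Y)-1|.
\]
We call $P$ a null law if $\tau(P)=0$, that is, if $A$ is independent of $(X,Y)$. The estimand is $\Delta=\E(Y\mid A=1)-\E(Y\mid A=0)$. With arm totals $n_1$ and $n_0$, the complete-data estimate is
\[
\Delta_n=\frac1n\sum_{i=1}^nh_iY_i,
\qquad
h_i=\frac{nA_i}{n_1}-\frac{n(1-A_i)}{n_0},
\]
where all $h_i$ are set to zero if an arm is empty.

A \emph{blinded design} sees $X_1,\ldots,X_n$ and random numbers $\xi$ that are independent of $\D$. It measures outcomes one after another. Each choice, including the decision to stop, may depend on the auxiliary variables, on $\xi$, and on the outcomes already measured. Let $R_i$ indicate that $Y_i$ is measured. An estimator $\widehat\Delta$ may use all of this information and the treatment assignments. Fix $0<\epsilon<\rho<u\leq1$. A blinded design and an estimator form a \emph{valid procedure} for a model $\mathcal Q$ of pooled laws if
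\begin{equation}
\E(\widehat\Delta\mid\D)=\Delta_n,
\qquad
\epsilon\leq\Prb(R_i=1\mid\D)\leq u,
\qquad
\E\sum_{i=1}^nR_i\leq\rho n.
\label{eq:valid}
\end{equation}
The first two conditions must hold for every value of $\D$, and the third for every $Q\in\mathcal Q$. With $u=1$ this class contains the procedure of \citet{WZYL}. It also allows fixed-size, balanced and fully sequential sampling.

Our upper bounds use a much smaller class. Participants are divided in advance into a fixed number of groups, whose sizes differ by at most one. Each participant receives one uniform random number $\xi_i$. In a \emph{nested design},
\begin{equation}
R_i=\ind(\xi_i\leq\pi_i),\qquad \epsilon\leq\pi_i\leq u,
\label{eq:nested}
\end{equation}
where the probability $\pi_i$ and a prediction $f_i$ are functions of $\D$ and of the $\xi_j$ outside the group of participant $i$. Any further random numbers used in fitting are conditioned on. Participants with $\xi_i\leq\epsilon$ will be measured whatever the final probabilities are. They can therefore be measured first and serve as the initial sample.

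The \emph{one-update design} has three groups, numbered modulo three. The initial sample of group $k-1$ is used to fit functions $\widehat f$ and $\widehat\pi$. Participant $i$ in group $k$ receives $f_i=\widehat f(X_i)$ and $\pi_i=\widehat\pi(X_i)$, and the remaining outcomes with $\xi_i\leq\pi_i$ are then measured.

For example, take $n=3000$, $\rho=0.4$ and $\epsilon=0.15$. About 150 outcomes per group are measured at the start, and about 750 more in total after the update. A participant with $\xi_i=0.10$ belongs to the initial sample. If the rule from the preceding group gives $\pi_i=0.6$, this participant has weight $1/0.6$, exactly as if the rule had been known from the start.

\section{Treatment effect estimation}
\label{sec:estimation}

With a nested design we use the usual estimator,
\begin{equation}
\widehat\Delta=\frac1n\sum_{i=1}^nh_iU_i,
\qquad
U_i=f_i+\frac{R_i}{\pi_i}(Y_i-f_i).
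\label{eq:estimator}
\end{equation}
The groups depend on one another in a cycle, so the terms are not martingale differences. The familiar properties nevertheless hold.

\begin{theorem}[Unbiasedness and sampling variance]
\label{thm:unbiased}
In a nested design with $\E f_i^2<\infty$, $\E(\widehat\Delta\mid\D)=\Delta_n$. In the one-update design,
\begin{equation}
\Var(\widehat\Delta\mid\D)
=\frac1{n^2}\sum_{i=1}^nh_i^2\,
\E\left\{\frac{1-\pi_i}{\pi_i}(Y_i-f_i)^2\,\middle|\,\D\right\}.
\label{eq:condvar}
\end{equation}
\end{theorem}

\begin{theorem}[Wald intervals]
\label{thm:clt}
In a nested design, suppose that
\[
\frac1n\sum_{i=1}^n\E\left[\{f_i-\bar f(A_i,X_i)\}^2+|\pi_i-\bar\pi(X_i)|\right]\to0
\]
for a square-integrable $\bar f$ and a function $\bar\pi$ with values in $[\epsilon,u]$. Then $\sqrt n(\widehat\Delta-\Delta)$ converges in distribution to $N(0,V)$, where
\[
V=2\sum_{a=0}^1\Var(Y\mid A=a)+4\E\left[\frac{1-\bar\pi(X)}{\bar\pi(X)}\{Y-\bar f(A,X)\}^2\right].
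\]
If $\widehat v_a$ is the sample variance of the $U_i$ in arm $a$, then $n(\widehat v_1/n_1+\widehat v_0/n_0)\to V$ in probability.
\end{theorem}

Neither result needs a correct model or a rate of convergence.

\section{Choosing the sampling probabilities}
\label{sec:choosing}

\subsection{The oracle and the excess variance}

We keep the notation of \citet{WZYL} and, like them, normalize probabilities with the distribution of $X$. For an integrable $r\geq0$ let $L_r(\pi)=\E\{(1/\pi-1)r\}$, with functions evaluated at $X$. Subject to $\epsilon\leq\pi\leq u$ and $\E\pi=\rho$, it is minimized by
\[
\pi_r^*=\clip(c\sqrt r),\qquad \clip(z)=\min\{u,\max(\epsilon,z)\},
\]
where $c$ is the smallest constant that meets the budget. If there is no such constant, $\pi_r^*$ equals $u$ where $r>0$ and is constant elsewhere. With $\lambda=c^{-2}$ in the first case and $\lambda=0$ in the second, $\pi_r^*(x)$ minimizes $r(x)/p+\lambda p$ over $p\in[\epsilon,u]$. Hence
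\begin{equation}
\{\lambda-r(x)/\pi_r^*(x)^2\}\{p-\pi_r^*(x)\}\geq0
\qquad(\epsilon\leq p\leq u).
\label{eq:kkt}
\end{equation}

Let $f_P$ and $r_P$ be the conditional mean and variance of $Y$ given $X$. Write $\pi^*=\pi^*_{r_P}$ and $L^*=L_{r_P}(\pi^*)$. The loss of a rule $(f,\pi)$ is
\begin{align}
\Loss(f,\pi)
&=\E\{(1/\pi-1)(Y-f)^2\}-L^*\nonumber\\
&=\E\left\{\frac{1-\pi}{\pi}(f-f_P)^2\right\}
+\E\left\{r_P\,\pi\left(\frac1\pi-\frac1{\pi^*}\right)^2\right\}
+\E\left\{\frac{r_P(\pi^*-\pi)}{\pi^{*2}}\right\}.
\label{eq:loss}
\end{align}
By \eqref{eq:kkt}, the last term is at least $\lambda(\rho-\E\pi)$ when $\epsilon\leq\pi\leq u$.

Let $\omega_n=\E h_i^2$, which is $4+O(1/n)$. The oracle uses $(f_P,\pi^*)$ with independent draws and has $n\E(\widehat\Delta-\Delta_n)^2=\omega_nL^*$ (Lemma~\ref{lem:weights}). The \emph{excess variance} of a procedure is
\[
\Ex(P)=n\E(\widehat\Delta-\Delta_n)^2-\omega_nL^*.
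\]
For a valid procedure this is exactly $n$ times the amount by which its mean squared error for $\Delta$ exceeds that of the oracle.

\subsection{Cost of a fitted sampling rule}

\begin{theorem}[Quadratic bound under truncation]
\label{thm:quad}
Let $r,\widehat r\geq0$ be integrable and let $\widehat\pi=\pi^*_{\widehat r}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item We have
\begin{equation}
L_r(\widehat\pi)-L_r(\pi_r^*)
\leq\inf_{t>0}\E\left\{\frac{(\sqrt r-t\sqrt{\widehat r})^2}{\widehat\pi}\right\}
\leq\frac1\epsilon\|\sqrt{\widehat r}-\sqrt r\|_2^2.
\label{eq:quad}
\end{equation}
The first inequality is an equality when neither rule is truncated. The constant $1/\epsilon$ in the overall bound cannot be reduced.
\item For every prediction $\widehat f$,
\[
\Loss(\widehat f,\widehat\pi)
\leq\frac1\epsilon\|\sqrt{\widehat r}-\sqrt{r_P}\|_2^2
+\frac{1-\epsilon}{\epsilon}\|\widehat f-f_P\|_2^2.
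\]
\end{enumerate}
\end{theorem}

Without truncation, $1/\widehat\pi=\E\sqrt{\widehat r}/(\rho\sqrt{\widehat r})$, and the choice $t=1$ gives Theorem~5(ii) of \citet{WZYL}. They note that the loss is also quadratic when the map $r\mapsto\pi_r^*$ is Lipschitz. Theorem~\ref{thm:quad} needs neither that property nor a lower bound on $r$ or $\widehat r$. The reason is that $\min_\pi\E(r/\pi)$ is convex in $\sqrt r$. In finite dimensions it is the square of the box norm of \citet{MPS}.

By \eqref{eq:condvar}, the one-update design pays the loss of its fitted rules and nothing for its initial sample.

\begin{corollary}[Rate with one update]
\label{cor:rate}
Suppose that fits based on $m$ outcomes satisfy $\sup_m\E\widehat f(X)^4<\infty$ and
\[
\E\left(\|\sqrt{\widehat r}-\sqrt{r_P}\|_2^2+\|\widehat f-f_P\|_2^2\right)=O(m^{-\gamma})
\]
for some $0<\gamma\leq1$. Then the one-update design with $\widehat\pi=\pi^*_{\widehat r}$ has $\Ex(P)=O(n^{-\gamma})$, whether or not $P$ is null and whether or not the probabilities are truncated.
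\end{corollary}

For parametric models the rate is $n^{-1}$. The corresponding rates in \citet{WZYL}, which are stated in probability, are $n^{-1/2}$ without truncation and $n^{-1/3}$ with it. Even if their rule were refitted after every participant, the stagewise bounds of order $1/i$ would average to $n^{-1}\log n$.

\subsection{Exact cost in parametric models}
\label{sec:exact}

Let $X$ have a known distribution, and let $Y$ given $X=x$ have a positive density $p_\theta(y\mid x)$ with respect to a fixed measure. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$, and $\theta_0$ is an interior point. Write $Q_\theta$ for the pooled law, $f_\theta$ and $\sigma_\theta$ for the conditional mean and standard deviation, and $\pi_\theta=\clip(c_\theta\sigma_\theta)$ for the oracle probability. Let $\psi_\theta$ be the score and $\mathcal I_\theta(x)=\E_\theta(\psi_\theta\psi_\theta^\top\mid X=x)$. We assume the following.
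\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item The first three derivatives of $\log p_\theta$ in $\theta$ are continuous and bounded by a function $F(x,y)$, with $\sup_{\theta,x}\E_\theta(F^4+Y^4\mid X=x)<\infty$. The integral of $p_\theta$ may be differentiated twice under the integral sign. The matrix $\mathcal I_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$, and $\E\mathcal I_\theta(X)$ is nonsingular.
\item The functions $f_\theta(x)$ and $\sigma_\theta(x)$ are continuously differentiable in $\theta$ with uniformly bounded gradients, and $\inf_{\theta,x}\sigma_\theta(x)>0$.
\item There is a preliminary estimator $\widetilde\theta_m\in\Theta$, based on $m$ observations, with $\sup_\theta\E_\theta|\widetilde\theta_m-\theta|^4=O(m^{-2})$.
\item The set $B=\{x:\epsilon<c_{\theta_0}\sigma_{\theta_0}(x)<u\}$ has positive probability, and $c_{\theta_0}\sigma_{\theta_0}(X)$ has no atom at $\epsilon$ or $u$.
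\end{enumerate}
Typical examples for (R1)--(R3) are logistic regression and normal regression with a log-linear variance, with bounded regressors. Condition (R4) allows any proportion of the probabilities, short of all, to be truncated.

Quantities without the subscript $\theta$ are evaluated at $\theta_0$, and a dot denotes the gradient there. Define
\begin{equation}
I=\E\{\pi(X)\mathcal I(X)\},
\qquad
H=\E\left(\frac{1-\pi}{\pi}\dot f\dot f^\top+\frac{\sigma^2}{\pi^3}\dot\pi\dot\pi^\top\right),
\qquad
\dot\pi=\ind_B\,\pi\left\{\frac{\dot\sigma}{\sigma}-\frac{\E(\ind_B\dot\sigma)}{\E(\ind_B\sigma)}\right\}.
\label{eq:IH}
\end{equation}
Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $\mathcal N_n$ be the set of trial laws with $\tau(P)\leq\delta_n$ whose pooled law is $Q_\theta$ for some $|\theta-\theta_0|\leq\delta_n$.

\begin{theorem}[Exact cost of learning the sampling rule]
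\label{thm:exact}
Assume (R1)--(R4).
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every sequence of procedures that are valid for $\{Q_\theta:|\theta-\theta_0|\leq\delta_n\}$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_n}n\,\Ex(P)\geq4\tr(I^{-1}H).
\]
\item For each $K\geq2$, the two-update procedure in Algorithm~\ref{alg:design} is valid for the whole model and does not depend on $\theta_0$ or $\delta_n$. It satisfies
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal N_n}n\,\Ex(P)\leq4\tr(I^{-1}H)+\frac CK,
\]
where $C$ does not depend on $K$.
\end{enumerate}
The minimax excess variance over $\mathcal N_n$ is therefore $\{4\tr(I^{-1}H)+o(1)\}/n$.
\end{theorem}

The matrix $I^{-1}/n$ is the variance of an efficient estimator of $\theta$ based on the whole oracle sample. The best design thus performs as if every sampling decision, including the first, had been made with all the information available at the end of the trial. No number of updates does better. Participants whose probabilities are truncated contribute to $H$ only through the prediction.

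As an example, take a normal model with $d_1$ linear coefficients for the mean and $d_2$ for the log standard deviation, the latter including an intercept. At a point with constant variance $\sigma^2$,
\[
4\tr(I^{-1}H)=\frac{4\sigma^2}{\rho^2}\left\{(1-\rho)d_1+\frac{d_2-1}{2}\right\}.
\]
The limiting oracle value $4\sigma^2(1/\rho-1)$ has derivative $-4\sigma^2/\rho^2$ in $\rho$. Learning therefore costs asymptotically as much as giving up $(1-\rho)d_1+(d_2-1)/2$ measurements, a number that does not grow with the trial.

The budget in \eqref{eq:valid} holds only in expectation. A design could try to gain by measuring very many outcomes on some occasions and few on others. Part~(i) does not exclude this by assumption. Its proof shows that such a design loses first-order precision under a contiguous alternative.

\subsection{Cost in general models}

Let $\mathcal Q$ be any set of pooled laws with $|f_P|\leq M$ and $\E Y^4\leq M^4$. Define the minimax learning risk
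\[
\Risk_m=\inf_{(\widehat f,\widehat\pi)}\ \sup_{Q\in\mathcal Q}\E\,\Loss(\widehat f,\widehat\pi).
\]
The infimum is over possibly randomized rules fitted to $m$ independent observations from $Q$, with $\epsilon\leq\widehat\pi\leq u$ and $\E\widehat\pi(X)\leq\rho$ for all $Q\in\mathcal Q$. The last expectation is over the training data and a new $X$.

\begin{theorem}[Excess variance and learning risk]
\label{thm:general}
There is a constant $C$, depending only on $\epsilon$ and $M$, such that
\[
4\Risk_{n-1}-\frac Cn
\leq\inf\sup_P\Ex(P)
\leq\left(2\Risk_{\lfloor\epsilon n/4\rfloor}^{1/2}+\frac C{\sqrt n}\right)^2.
\]
The infimum is over procedures valid for $\mathcal Q$, and the supremum is over trial laws with pooled law in $\mathcal Q$. The upper bound is achieved by a one-update design. The lower bound remains true if the supremum is restricted to null laws.
\end{theorem}

In particular, if $\Risk_m\asymp m^{-\gamma}$ with $0<\gamma<1$, the minimax excess is of exact order $n^{-\gamma}$. Further updates can then improve only the constant.

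\subsection{The role of blinding}

The lower bound in Theorem~\ref{thm:general} includes the error of the outcome prediction. This part is a consequence of blinding.

\begin{proposition}[Prediction error as a cost of blinding]
\label{prop:blind}
Let $X$ be uniform on $[0,1]$ and let $Y$ given $X$ be $N\{f(X),1\}$, where $f$ ranges over the unit ball of the H\"older space of order $\alpha>0$. The minimax excess of valid procedures is of order $n^{-2\alpha/(2\alpha+1)}$, even over null laws. For $\alpha=1$ and $\rho=1/2$, a design that sees treatment assignment and otherwise satisfies \eqref{eq:valid} has excess $O(n^{-1})$ uniformly over null laws.
\end{proposition}

Fine stratification can remove the variance due to an unknown regression function without estimating it \citep{Cyt}. Here the stratification would have to be done within arms, which a blinded statistician cannot do. Under a null law, both costs of blinding in Theorem~8 of \citet{WZYL} are zero. Proposition~\ref{prop:blind} exhibits a third cost, which appears only when the rule has to be learned.

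\subsection{Summary of the procedure}

\begin{algorithm}[t]
\caption{Blinded nested sampling with two updates}
\label{alg:design}
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item Form groups $0,1,\ldots,K$, draw the $\xi_i$, and measure all outcomes with $\xi_i\leq\epsilon$.
\item Apply the preliminary estimator to the outcomes measured in group 0 to obtain $\widetilde\theta$. Apply it to those measured in the other groups to obtain $\widehat\theta^{(0)}$.
\item Set $a(x)=\max\{\epsilon,(1-1/K)\pi_{\widetilde\theta}(x)\}$. In groups $1,\ldots,K$, measure the remaining outcomes with $\xi_i\leq a(X_i)$.
\item For $k\geq1$, let $\mathcal T_k$ be the union of the groups other than $0$ and $k$, and compute
\[
\check\theta^{(k)}=\widetilde\theta+\frac{J^{-1}}{|\mathcal T_k|}\sum_{j\in\mathcal T_k}\ind\{\xi_j\leq a(X_j)\}\psi_{\widetilde\theta}(X_j,Y_j),
\qquad J=\E_X\{a(X)\mathcal I_{\widetilde\theta}(X)\}.
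\]
Set $\widehat\theta^{(k)}=\check\theta^{(k)}$ if this point is in $\Theta$ and $\pi_{\check\theta^{(k)}}\geq a$ everywhere. Otherwise set $\widehat\theta^{(k)}=\widetilde\theta$.
\item For participant $i$ in group $k\geq0$, record $f_i=f_{\widehat\theta^{(k)}}(X_i)$ and $\pi_i=\pi_{\widehat\theta^{(k)}}(X_i)$. Measure the remaining outcomes with $\xi_i\leq\pi_i$.
\item After unblinding, compute \eqref{eq:estimator} and the standard error in Theorem~\ref{thm:clt}.
\end{enumerate}
\end{algorithm}

The one-update design of Section~\ref{sec:design} suffices for the best rate and can be used with any fitting method. Algorithm~\ref{alg:design} is needed only for the best constant. Its first update identifies most of the outcomes that the oracle would measure. Its second update uses these outcomes to set the final probabilities. The rule for group 0 is fitted to first-wave outcomes only, so that it does not depend on the random numbers of that group. The design is therefore nested, and the estimator stays exactly unbiased if the outcome model is wrong.

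\section{Discussion}
\label{sec:discussion}

Truncation and the initial sample both worsen the rates of \citet{WZYL}, and neither needs to. Truncation leaves the loss quadratic. The initial sample can consist of outcomes that would be measured anyway. What remains is the error of estimating the rule, and no blinded procedure satisfying \eqref{eq:valid} avoids it.

The results have limits. The exact constant is proved for regular parametric models, near the null, with the distribution of $X$ known. In general models the two bounds involve sample sizes that differ by a factor of about $4/\epsilon$. We treat $\epsilon$ as fixed and assume simple randomization with equal allocation, although Theorems~\ref{thm:unbiased} and~\ref{thm:quad} do not use the randomization scheme. The lower bounds do not cover estimators with sampling bias. Nested designs require that an outcome passed over in one wave can be measured later, as with stored specimens, images or records. We report no simulations. When $\epsilon n$ is small the initial fits may be poor, and the choice of $\epsilon$ and $K$ in such trials remains to be studied.

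\appendix
\section{Proofs}
\label{app:proofs}

Throughout, $e_i=Y_i-f_P(X_i)$, $s_i=2A_i-1$, and a bar over an unsubscripted variable denotes its average over participants. Let $\B$ be generated by all auxiliary variables, outcomes and random numbers. Given $\B$, the $s_i$ are independent with means $b_i=\E(s_i\mid X_i,Y_i)$, where $|b_i|\leq\tau(P)$ and $\E b_i=0$. When neither arm is empty,
\begin{equation}
h_i=\frac{2(s_i-\bar s)}{1-\bar s^2},
\qquad
h_i^2=\frac4{(1+s_i\bar s)^2}.
\label{eq:h}
\end{equation}
The $h_i$ are exchangeable and sum to zero, so
\begin{equation}
\E(hh^\top)=\frac{n\omega_n}{n-1}\left(\mathrm{Id}-\frac1n11^\top\right).
\label{eq:hcov}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Condition on $\D$ and put $\zeta_i=U_i-Y_i=(R_i/\pi_i-1)(Y_i-f_i)$. Since $(f_i,\pi_i)$ does not depend on $\xi_i$, integration over $\xi_i$ alone gives mean zero and second moment $(1/\pi_i-1)(Y_i-f_i)^2$. In the one-update design, $\zeta_j$ depends only on $\xi_j$ and the random numbers of the preceding group. Among three groups, no two precede each other. For $i\neq j$ we may thus assume that $\zeta_j$ does not depend on $\xi_i$. Integration over $\xi_i$ gives $\E(\zeta_i\zeta_j\mid\D)=0$.
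\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Define $R_i'$ and $U_i'$ from the same $\xi_i$, using $f_i'=\bar f(A_i,X_i)$ and $\pi_i'=\bar\pi(X_i)$. Then
\[
U_i-U_i'=(1-R_i/\pi_i)(f_i-f_i')+(R_i/\pi_i-R_i'/\pi_i')(Y_i-f_i').
\]
The integral of $(R_i/\pi_i-R_i'/\pi_i')^2$ over $\xi_i$ is $|1/\pi_i-1/\pi_i'|$. The assumption and the integrability of $(Y-\bar f)^2$ give $\sum_i\E(U_i-U_i')^2=o(n)$. Given $\D$, these differences have mean zero and are uncorrelated within each group. As the number of groups is fixed, their sum over either arm is $o_p(\sqrt n)$. Replacing $U_i$ by $U_i'$ thus changes $\sqrt n\widehat\Delta$ and $\widehat v_a$ by $o_p(1)$. The pairs $(A_i,U_i')$ are independent and identically distributed, with $\E(U'\mid A)=\E(Y\mid A)$ and $2\sum_a\Var(U'\mid A=a)=V$. The central limit theorem and the law of large numbers finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
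(i) Put $v=t\sqrt{\widehat r}/\widehat\pi$. Apply the identity $r/p=(\sqrt r-vp)^2/p+2v\sqrt r-v^2p$ with $p=\widehat\pi$ and $p=\pi_r^*$ to obtain
\[
\frac r{\widehat\pi}-\frac r{\pi_r^*}
=\frac{(\sqrt r-t\sqrt{\widehat r})^2}{\widehat\pi}
-\frac{(\sqrt r-v\pi_r^*)^2}{\pi_r^*}
+t^2\frac{\widehat r}{\widehat\pi^2}(\pi_r^*-\widehat\pi).
\]
By \eqref{eq:kkt} for $\widehat r$, the last term has expectation at most $t^2\lambda\E(\pi_r^*-\widehat\pi)=0$. This proves \eqref{eq:quad}. Without truncation, take $t=\E\sqrt r/\E\sqrt{\widehat r}$. Then $v$ is constant and $v\pi_r^*=\sqrt r$, so the last two terms have expectation zero.

For the constant, let $r=\rho^2$ and $\widehat r=g^2$. Here $g=\epsilon$ on a set of small probability $\beta$, and $g=\rho+\beta(\rho-\epsilon)/(1-\beta)$ elsewhere. Then $\widehat\pi=g$, and the left side of \eqref{eq:quad} is $\E\{(g-\rho)^2/g\}$. Its ratio to $\|g-\rho\|_2^2$ tends to $1/\epsilon$ as $\beta\to0$.

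(ii) Use $\Loss(\widehat f,\widehat\pi)=L_{r_P}(\widehat\pi)-L^*+\E\{(1/\widehat\pi-1)(\widehat f-f_P)^2\}$ and part (i).
\end{proof}

\begin{lemma}[Random arm totals]
\label{lem:weights}
We have $\omega_n=4+O(1/n)$. Let $(\widehat f,\widehat\pi)$ be $\B$-measurable and independent of $(X_i,Y_i)$. Put $f_i=\widehat f(X_i)$, $\pi_i=\widehat\pi(X_i)$ and $\ell_i=\E\Loss(\widehat f,\widehat\pi)$, and suppose that $\epsilon\leq\pi_i\leq u$ and $\E\pi_i\leq\rho$. Then, for an absolute constant $C$,
\[
\left|\E\left\{h_i^2\frac{1-\pi_i}{\pi_i}(Y_i-f_i)^2\right\}-\omega_n(L^*+\ell_i)\right|
\leq C(\|Y\|_4+\|f_i\|_4)\left\{\frac{\tau(P)^2}{\sqrt n}+\frac1n\right\}\sqrt{\frac{\ell_i}{\epsilon}}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:h}, $h_i^2=4-8s_i\bar s+O(\bar s^2)$ when $|\bar s|\leq1/2$. The complementary event has probability at most $2e^{-n/8}$, and $h_i^2\leq n^2$. Hence $\|h_i^2-4+8s_i\bar s\|_4=O(1/n)$. Also $\E(s_i\bar s\mid\B)=n^{-1}+n^{-1}b_i\sum_{j\neq i}b_j$. It follows that $\omega_n=4+O(1/n)$ and
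\[
\|\E(h_i^2\mid\B)-\omega_n\|_4\leq C\{\tau(P)^2n^{-1/2}+n^{-1}\}.
\]
Let $w=1/\pi_i-1$, $w^*=1/\pi^*(X_i)-1$ and $g=f_i-f_P(X_i)$. By \eqref{eq:loss},
\begin{equation}
\|wg\|_2^2+\|(w-w^*)e_i\|_2^2\leq\ell_i/\epsilon.
\label{eq:two}
\end{equation}
Write $w(Y_i-f_i)^2=w^*e_i^2+Z$, where $Z=wg(g-2e_i)+(w-w^*)e_i^2$ has mean $\ell_i$. The variable $h_i^2$ is a function of the number of other participants in the same arm, which is independent of the data of participant $i$. Thus $\E(h_i^2w^*e_i^2)=\omega_nL^*$, and the quantity to be bounded is $|\E[\{\E(h_i^2\mid\B)-\omega_n\}Z]|$. By \eqref{eq:two} and H\"older's inequality, $\|Z\|_{4/3}\leq C(\|Y\|_4+\|f_i\|_4)(\ell_i/\epsilon)^{1/2}$. A second application of H\"older's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Each rule is fitted to $N$ independent observations from $Q$, where $N$ is binomial with probability $\epsilon$ and at least $\lfloor n/3\rfloor$ trials. By Jensen's inequality, $\E(1+N)^{-\gamma}\leq\{\E(1+N)^{-1}\}^\gamma=O(n^{-\gamma})$. Theorem~\ref{thm:quad}(ii) gives $\ell_i=O(n^{-\gamma})$. By \eqref{eq:condvar} and Lemma~\ref{lem:weights}, $\Ex(P)=O(n^{-\gamma}+n^{-(1+\gamma)/2})=O(n^{-\gamma})$.
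\end{proof}

The next two lemmas concern arbitrary blinded designs.

\begin{lemma}[Structure of a blinded design]
\label{lem:structure}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Neither $R_i$ nor $(1-R_i)\widehat\Delta$ depends on the value of $Y_i$.
\item Let $P$ be null, and let $g_i=g(X_i,Y_i)$ be square integrable with $\E(g_i\mid X_i)=0$. Let $\alpha_i$ be a bounded function of $R_i$, the assignments and the auxiliary variables. Then $\sum_i\alpha_ig_i$ is a sum of martingale differences with predictable quadratic variation $\sum_i\alpha_i^2\E(g_i^2\mid X_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $Y_i$ does not affect the course of the design until participant $i$ has been selected. This gives (i). For (ii), condition on the assignments, the auxiliary variables and $\xi$. Reveal the outcomes in the order in which they are measured, followed by the unmeasured ones in index order. Before each step, the next index $i$ and the value of $R_i$ are known, and $Y_i$ still has law $Q(\cdot\mid X_i)$.
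\end{proof}

\begin{lemma}[Distance from the oracle formula]
\label{lem:gj}
For a valid procedure and a null law $P$ in the model, define
\[
\zeta_i^*=\left\{\frac{R_i}{\pi^*(X_i)}-1\right\}e_i,
\qquad
\widehat\Delta^*=\Delta_n+\frac1n\sum_ih_i\zeta_i^*.
\]
Then $\Ex(P)\geq n\E(\widehat\Delta-\widehat\Delta^*)^2$.
\end{lemma}

\begin{proof}
Put $G=\widehat\Delta-\Delta_n$ and $G^*=\widehat\Delta^*-\Delta_n$. We may assume $\E G^2<\infty$. Write $\pi_i^*=\pi^*(X_i)$ and $r_i=r_P(X_i)$. Unbiasedness gives $\E\{Gh_i(1/\pi_i^*-1)e_i\}=0$. By Lemma~\ref{lem:structure}(i), $(1-R_i)(G+h_ie_i/n)$ does not depend on $Y_i$. Since $h$ is independent of $\B$,
\[
n\E(GG^*)=-\sum_i\E\left\{Gh_i\frac{1-R_i}{\pi_i^*}e_i\right\}
=\frac{\omega_n}n\sum_i\E\left(\frac{1-R_i}{\pi_i^*}r_i\right).
\]
Lemma~\ref{lem:structure}(ii) gives $n\E G^{*2}=n^{-1}\omega_n\sum_i\E\{(R_i/\pi_i^*-1)^2r_i\}$. For $R\in\{0,1\}$,
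\[
2(1-R)/p-(R/p-1)^2=(1/p-1)+(p-R)/p^2.
\]
Therefore
\[
n\E(G-G^*)^2=\Ex(P)-\frac{\omega_n}n\sum_i\E\left\{\frac{r_i(\pi_i^*-R_i)}{\pi_i^{*2}}\right\}.
\]
By \eqref{eq:kkt} with $p=\Prb(R_i=1\mid\D)$, the last sum is at least $\lambda(\rho n-\E\sum_iR_i)\geq0$.
\end{proof}

\begin{lemma}[Local expansion]
\label{lem:expansion}
Assume (R1), (R2) and (R4). Near $\theta_0$, $\pi_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$. As $\theta,\theta'\to\theta_0$, with $v=\theta'-\theta$, we have $\pi_{\theta'}(x)-\pi_\theta(x)=v^\top\dot\pi(x)+o(|v|)$ for almost every $x$, and the loss under $Q_\theta$ satisfies
\[
\Loss(f_{\theta'},\pi_{\theta'})=v^\top Hv+o(|v|^2).
\]
For all $\theta,\theta'\in\Theta$ this loss is at most $C|v|^2$.
\end{lemma}

\begin{proof}
Let $\Psi(c,\theta)=\E\clip(c\sigma_\theta)$. By (R4) and dominated convergence, as both arguments tend to $(c_{\theta_0},\theta_0)$,
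\[
\Psi(c',\theta')-\Psi(c,\theta)
=(c'-c)\E(\ind_B\sigma)+c_{\theta_0}v^\top\E(\ind_B\dot\sigma)+o(|c'-c|+|v|).
\]
As $\Psi$ is monotone in $c$ and $\E(\ind_B\sigma)>0$, $c_\theta$ is continuous at $\theta_0$. Setting $c=c_\theta$ and $c'=c_{\theta'}$ then gives
\[
c_{\theta'}-c_\theta=-c_{\theta_0}v^\top\E(\ind_B\dot\sigma)/\E(\ind_B\sigma)+o(|v|).
\]
The claims about $\pi_\theta$ follow. By dominated convergence, the first two terms of \eqref{eq:loss} sum to $v^\top Hv+o(|v|^2)$. The third is $\E\{k_\theta(\pi_{\theta'}-\pi_\theta)\}$, where $k_\theta=c_\theta^{-2}-\sigma_\theta^2/\pi_\theta^2$. Applying \eqref{eq:kkt} at both parameters gives
\[
0\leq k_\theta(\pi_{\theta'}-\pi_\theta)\leq(k_\theta-k_{\theta'})(\pi_{\theta'}-\pi_\theta)\leq C|v|^2.
\]
For almost every $x$ the integrand is eventually zero, because eventually $k_\theta(x)=0$ for $x\in B$ and $\pi_{\theta'}(x)=\pi_\theta(x)$ for almost every $x\notin B$. The third term is thus $o(|v|^2)$. The global bound is Theorem~\ref{thm:quad}(ii).
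\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Pass to a subsequence along which $\sup_{\mathcal N_n}n\Ex$ converges to its lower limit $\beta$, which we may assume finite. Let $P_\theta$ be the null law with pooled law $Q_\theta$. Unless stated otherwise, calculations are under $P_{\theta_0}$. The statistic $\widehat\Delta^*$ of Lemma~\ref{lem:gj} for $P_\theta$ is
\[
\widehat\Delta^\theta=\frac1n\sum_ih_iU_i^\theta,
\qquad
U_i^\theta=f_\theta(X_i)+\frac{R_i}{\pi_\theta(X_i)}\{Y_i-f_\theta(X_i)\}.
\]

\emph{Step 1: the estimator is close to the oracle formula.}
Let $G=\widehat\Delta-\Delta_n$, and let $\zeta_i^*$ and $L^*$ refer to $\theta_0$. Lemma~\ref{lem:gj} gives $0\leq n\E(\widehat\Delta-\widehat\Delta^{\theta_0})^2\leq\Ex(P_{\theta_0})=O(1/n)$. Hence $n\E G^2\to4L^*$, and the same limit holds for $n\E(\widehat\Delta^{\theta_0}-\Delta_n)^2=n^{-1}\omega_n\sum_i\E\zeta_i^{*2}$. By Lemma~\ref{lem:structure}(ii), $n^{-1}\sum_i\zeta_i^*=O_p(n^{-1/2})$. With \eqref{eq:h} we obtain
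\begin{equation}
\frac1n\sum_i\E\zeta_i^{*2}\to L^*,
\qquad
\sqrt n\,G=Z_n+o_p(1),
\qquad
Z_n=\frac2{\sqrt n}\sum_is_i\zeta_i^*.
\label{eq:step1}
\end{equation}

\emph{Step 2: the realized sample follows the oracle probabilities.}
Let $\phi(x)$ be bounded, and put
\[
g(X,Y)=\frac{\phi(X)\pi(X)}{\E(e^+\mid X)}\{\ind(e>0)-\Prb(e>0\mid X)\}.
\]
The denominator is bounded away from zero, since the conditional variance is bounded below and the conditional fourth moment is bounded above. Thus $g$ is bounded, $\E g=0$, and $\E(ge\mid X)=\phi\pi$. Let $P'$ have pooled law $Q_{\theta_0}$ and $\E(s\mid X,Y)=g/\sqrt n$. It belongs to $\mathcal N_n$ for large $n$. Its likelihood ratio $\prod_i(1+s_ig_i/\sqrt n)$ has bounded second moment, so $\sqrt n\,G=Z_n+o_p(1)$ also under $P'$. The two laws agree on $\B$, and the $R_i$ are $\B$-measurable because the design is blinded. Conditioning on $\B$ gives
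\[
\E'Z_n^2=\frac4n\sum_i\E\left\{\zeta_i^{*2}\left(1-\frac{g_i^2}n\right)\right\}+4\E\left(\frac1n\sum_ig_i\zeta_i^*\right)^2.
\]
It also gives $\E'Z_n^4=O(1)$, because $|\zeta_i^*|\leq|e_i|/\epsilon$. By uniform integrability,
\[
\E'Z_n^2\leq n\E'G^2+o(1)\leq4L^*+o(1).
\]
Comparison with \eqref{eq:step1} shows that $n^{-1}\sum_ig_i\zeta_i^*\to0$ in probability. By Lemma~\ref{lem:structure}(ii), this average equals $n^{-1}\sum_i\{R_i-\pi(X_i)\}\phi(X_i)+o_p(1)$. Now let $q(x,y)$ be any function with $\sup_x\E(q^2\mid X=x)<\infty$. Taking $\phi=\E(q\mid X)$ and applying Lemma~\ref{lem:structure}(ii) to $q-\phi$ yields
\begin{equation}
\frac1n\sum_iR_i\,q(X_i,Y_i)\overset p\longrightarrow\E\{\pi(X)q(X,Y)\}.
\label{eq:stable}
\end{equation}

\emph{Step 3: the limit experiment.}
Fix $t\in\mathbb R^d$ and let $\theta_t=\theta_0+t/\sqrt n$. Given the observed data, the unmeasured outcomes keep their conditional laws. The likelihood ratio of $P_{\theta_t}$ to $P_{\theta_0}$ for the observed data is therefore $\Lambda_n(t)=\prod_{i:R_i=1}(p_{\theta_t}/p_{\theta_0})(Y_i\mid X_i)$. A Taylor expansion, (R1) and \eqref{eq:stable} give
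\[
\log\Lambda_n(t)=t^\top S_n-\tfrac12t^\top It+o_p(1),
\qquad
S_n=\frac1{\sqrt n}\sum_iR_i\psi(X_i,Y_i).
\]
The martingale $S_n$ has predictable variation $n^{-1}\sum_iR_i\mathcal I(X_i)\to I$, and (R1) gives the Lyapunov condition. Hence $S_n$ converges in distribution to $N(0,I)$ \citep[Chapter~3]{HH}.

Let $\dot U_i=(1-R_i/\pi)\dot f-R_ie_i\dot\pi/\pi^2$, with functions evaluated at $X_i$. By Lemma~\ref{lem:expansion},
\[
|\sqrt n(U_i^{\theta_t}-U_i^{\theta_0})-t^\top\dot U_i|\leq\chi_n(X_i)(1+|e_i|),
\]
where the $\chi_n$ are uniformly bounded and tend to zero almost everywhere. Since $h$ is independent of $\B$, \eqref{eq:hcov} gives
\[
n(\widehat\Delta^{\theta_t}-\widehat\Delta^{\theta_0})=t^\top W_n+o_p(1),
\qquad
W_n=\frac1{\sqrt n}\sum_ih_i\dot U_i.
\]
By \eqref{eq:stable}, $n^{-1}\sum_i\dot U_i\to0$ and $n^{-1}\sum_i\dot U_i\dot U_i^\top\to H$ in probability. Thus $W_n=2n^{-1/2}\sum_is_i\dot U_i+o_p(1)$ by \eqref{eq:h}. Lyapunov's theorem shows that the conditional law of this sum given $\B$ converges in probability to $N(0,4H)$. As $S_n$ is $\B$-measurable, $(S_n,W_n)$ converges to an independent pair $(S,W)$ with these normal laws.

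\emph{Step 4: the Bayes risk.}
By Lemma~\ref{lem:gj}, $T_n=n(\widehat\Delta-\widehat\Delta^{\theta_0})$ has bounded second moment. Along a further subsequence, $(T_n,S_n,W_n)$ converges in distribution to some $(T,S,W)$. For each $t$, $P_{\theta_t}\in\mathcal N_n$ eventually. Lemma~\ref{lem:gj} and Fatou's lemma give
\[
\beta\geq\liminf\E\{n^2(\widehat\Delta-\widehat\Delta^{\theta_t})^2\Lambda_n(t)\}
\geq\E\left\{(T-t^\top W)^2e^{t^\top S-t^\top It/2}\right\}.
\]
Integrate $t$ against the $N(0,\kappa\,\mathrm{Id})$ density. The product of this density and the exponential is $m(S)$ times a normal density in $t$ with covariance $\Sigma_\kappa=(I+\kappa^{-1}\mathrm{Id})^{-1}$, where $\E m(S)=1$. Hence
\[
\beta\geq\E\{m(S)\,W^\top\Sigma_\kappa W\}=4\tr(\Sigma_\kappa H).
\]
Let $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Put $a_i=\epsilon$ in group 0 and $a_i=a(X_i)$ in the other groups. Then $\epsilon\leq a_i\leq\pi_i$, so the measured outcomes are exactly those with $\xi_i\leq\pi_i$. The estimate $\widehat\theta^{(k)}$ uses neither the data nor the random numbers of group $k$. The design is therefore nested, $\E\pi_i=\rho$, and validity follows from Theorem~\ref{thm:unbiased}.

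Fix $K$ and any sequence of laws in $\mathcal N_n$, with parameters $\theta\to\theta_0$. With $\zeta_i=U_i-Y_i$,
\begin{equation}
n\Ex=\sum_i\{\E(h_i^2\zeta_i^2)-\omega_nL^*\}+\sum_{i\neq j}\E(h_ih_j\zeta_i\zeta_j).
\label{eq:split}
\end{equation}

\emph{Step 1: the diagonal terms.}
Let $\ell_i$ be the expected loss of the rule used for participant $i$. By (R3), $\E|\widetilde\theta-\theta|^4=O(n^{-2})$. Since $a\geq\epsilon$, $J^{-1}$ is bounded. Given group 0, the summands in $\check\theta^{(k)}$ are independent and identically distributed with bounded fourth moments. By (R1), their mean is $J(\theta-\widetilde\theta)+O(|\widetilde\theta-\theta|^2)$. Their covariance matrix and $J$ both converge in probability to
\[
J_0=\E[\max\{\epsilon,(1-1/K)\pi\}\mathcal I]\succeq(1-1/K)I.
\]
As $|\mathcal T_k|/n\to(K-1)/(K+1)$, it follows that
\[
n\E\{(\check\theta^{(k)}-\theta)(\check\theta^{(k)}-\theta)^\top\}\to\frac{K+1}{K-1}J_0^{-1},
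\qquad
\E|\check\theta^{(k)}-\theta|^4=O(n^{-2}).
\]
By the uniform Lipschitz property in Lemma~\ref{lem:expansion}, $\widehat\theta^{(k)}=\check\theta^{(k)}$ with probability tending to one. The fourth moment bounds then give the same two statements for $\widehat\theta^{(k)}$. Lemma~\ref{lem:expansion} and uniform integrability show that
\[
n\ell_i\to\frac{K+1}{K-1}\tr(J_0^{-1}H)
\]
outside group 0. The estimate $\widehat\theta^{(0)}$ uses the first wave of at least half of the participants. By (R3) and Lemma~\ref{lem:expansion}, $\limsup n\ell_i\leq C_0$ in group 0, with $C_0$ free of $K$. Since $\tau(P)\to0$ and $\ell_i=O(1/n)$, each error term in Lemma~\ref{lem:weights} is $o(1/n)$, uniformly in $i$. The first sum in \eqref{eq:split} thus has upper limit at most
\[
4\left(\frac K{K-1}\right)^2\tr(I^{-1}H)+\frac{4C_0}{K+1}.
\]
It remains to show that the second sum is at most $o(1)$.

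\emph{Step 2: the covariances are products of fitting errors.}
Let $\mathcal F$ be generated by $\D$ and all indicators $\ind(\xi_i\leq\epsilon)$ and $\ind(\xi_i\leq a_i)$. The $a_i$ depend on $\xi$ only through the first set of indicators. Given $\mathcal F$, the $\xi_i$ are therefore independent and uniform on their intervals, and the $(f_i,\pi_i)$ are fixed. A direct calculation gives
\[
\E(\zeta_i\mid\mathcal F)=z_iv_i,
\qquad
z_i=\frac{\ind(\xi_i\leq a_i)-a_i}{1-a_i},
\qquad
v_i=\frac{1-\pi_i}{\pi_i}(Y_i-f_i).
\]
We claim that $\E(z_iz_jv_j\mid\D)=\E(z_iz_j\mid\D)=0$ for $i\neq j$. If $z_i$ does not depend on $\xi_j$, integrate over $\xi_j$. Otherwise $j$ is in group 0 and $i$ is not. Then $z_j$ and $v_j$ depend on $\xi_i$ at most through $\ind(\xi_i\leq\epsilon)$. Given this indicator and the other random numbers, $z_i$ has mean $\{\ind(\xi_i\leq\epsilon)-\epsilon\}/(1-\epsilon)$. This does not depend on $\xi_j$, and integration over $\xi_j$ again gives zero.

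Let $v_i^*=\{1/\pi^*(X_i)-1\}e_i$, which is a function of $\D$, and $D_i=z_i(v_i-v_i^*)$. The claim gives
\[
\E(\zeta_i\zeta_j\mid\D)=\E(z_iz_jv_iv_j\mid\D)=\E(D_iD_j\mid\D)\qquad(i\neq j).
\]
This is zero when $i$ and $j$ are in the same group. The $z_i$ are bounded because $a_i\leq\max(\epsilon,1-1/K)$. By \eqref{eq:two}, $\sum_i\E D_i^2=O(\sum_i\ell_i)=O(1)$.

\emph{Step 3: randomization removes the covariances.}
The $D_i$ are $\B$-measurable. By Hoeffding's inequality, $|\bar s|\leq\delta_n+n^{-1/4}$ except on an event of conditional probability at most $2e^{-\sqrt n/2}$ given $\B$. We always have $(\sum_ih_iD_i)^2\leq n^3\sum_iD_i^2$. Since $\sum_i(s_i-\bar s)D_i=\sum_is_i(D_i-\bar D)$, \eqref{eq:h} gives
\[
\E\Big\{\Big(\sum_ih_iD_i\Big)^2\Bigm|\B\Big\}
\leq\{4+o(1)\}\Big[\sum_iD_i^2+\Big\{\sum_i(b_i-\bar b)D_i\Big\}^2\Big]
\]
and $\E(h_i^2\mid\B)\geq4-o(1)$, where the $o(1)$ terms are not random. The $b_i$ are functions of $\D$. Orthogonality within groups and the Cauchy--Schwarz inequality across groups give
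\[
\E\Big\{\sum_i(b_i-\bar b)D_i\Big\}^2\leq4(K+1)\delta_n^2\sum_i\E D_i^2\to0.
\]
The second sum in \eqref{eq:split} equals $\E(\sum_ih_iD_i)^2-\sum_i\E(h_i^2D_i^2)$ and is therefore at most $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Both $L^*$ and $\Risk_m$ are at most $M^2/\epsilon$. For the upper bound, let $m=\lfloor\epsilon n/4\rfloor$ and choose a rule whose maximum risk is at most $\Risk_m+1/n$. Truncating its prediction to $[-M,M]$ does not increase the loss. In the one-update design, apply it to the first $m$ members of each initial sample, and use $(0,\rho)$ if there are fewer than $m$. The latter event has exponentially small probability, so $\ell_i\leq\Risk_m+C/n$. The procedure is valid, and \eqref{eq:condvar} and Lemma~\ref{lem:weights} give the bound.

For the lower bound, we convert any valid procedure into a learning rule. Let $\E_A$ average over independent fair assignments and $\E_\xi$ over the random numbers, with everything else fixed. Put $G=\widehat\Delta-\Delta_n$, and let $\bar Y_{-i}$ be the mean of the outcomes other than $Y_i$. By \eqref{eq:hcov}, $\E_A(h_i\Delta_n)=\omega_n(Y_i-\bar Y_{-i})/n$. Define
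\[
\widetilde U_i=\bar Y_{-i}+\frac n{\omega_n}\E_A(h_i\widehat\Delta)=Y_i+\frac n{\omega_n}\E_A(h_iG).
\]
For the vector $v=\E_A(hG)$, the Cauchy--Schwarz inequality and \eqref{eq:hcov} give
\[
|v|^2=\E_A(v^\top h\,G)\leq|v|\left(\frac{n\omega_n}{n-1}\E_AG^2\right)^{1/2}.
\]
Consequently
\begin{equation}
n\E_AG^2\geq\omega_n\left(1-\frac1n\right)\frac1n\sum_i(\widetilde U_i-Y_i)^2.
\label{eq:bessel}
\end{equation}
Unbiasedness gives $\E_\xi\widetilde U_i=Y_i$. Let
\[
\pi_i=\E_\xi R_i,
\qquad
f_i=\frac{\E_\xi\{(1-R_i)\widetilde U_i\}}{1-\pi_i},
\]
with $f_i=0$ if $\pi_i=1$. Since the design is blinded, $1-R_i$ can be moved inside $\E_A$. Lemma~\ref{lem:structure}(i) then shows that $(f_i,\pi_i)$ depends only on $X_i$ and the pairs $(X_j,Y_j)$ with $j\neq i$. Under $\E_\xi$, the covariance of $\widetilde U_i$ and $R_i$ is $(1-\pi_i)(Y_i-f_i)$, and $R_i$ has variance $\pi_i(1-\pi_i)$. Hence
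\begin{equation}
\E_\xi(\widetilde U_i-Y_i)^2\geq\frac{1-\pi_i}{\pi_i}(Y_i-f_i)^2.
\label{eq:unit}
\end{equation}
Given $n-1$ training observations, draw $i$ uniformly and place the observations in the other positions. Let $\widehat f(x)$ and $\widehat\pi(x)$ be the values of $f_i$ and $\pi_i$ at $X_i=x$. This rule does not depend on $Q$. By \eqref{eq:valid}, it meets the constraints in the definition of $\Risk_{n-1}$. Under a null law, \eqref{eq:bessel} and \eqref{eq:unit} give
\[
\Ex(P)\geq\omega_n\left(1-\frac1n\right)\E\Loss(\widehat f,\widehat\pi)-\frac{\omega_nL^*}n.
\]
Take the supremum over $Q$ and use $\omega_n=4+O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Here $\pi^*=\rho$, and we may assume $|\widehat f-f|\leq2$. Consider the first two integrands in \eqref{eq:loss}. If $\widehat\pi\leq(1+\rho)/2$, the first is at least a constant times $(\widehat f-f)^2$. Otherwise the second is at least a positive constant. Hence every rule has risk at least $c\,\E\|\widehat f-f\|_2^2$. The choice $\widehat\pi=\rho$ has risk $(1/\rho-1)\E\|\widehat f-f\|_2^2$. The minimax squared $L_2$ risk over the H\"older ball is of order $m^{-2\alpha/(2\alpha+1)}$ \citep{Stone,Tsy}. The same is then true of $\Risk_m$, and Theorem~\ref{thm:general} gives the first claim.

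For the second, sort each arm by $X$, pair neighbors, and measure one member of each pair at random. Measure an unpaired participant with probability $1/2$. Use \eqref{eq:estimator} with $f_i=0$ and $\pi_i=1/2$. In arm $a$, a pair contributes $(Y_i-Y_j)^2/n_a^2$ to the sampling variance, and an unpaired participant contributes $Y_i^2/n_a^2$. Since $f$ is bounded by one and has Lipschitz constant at most one, these contributions have total expectation at most $(n_a+2)/n_a^2$ given the assignments and auxiliary variables. The terms $1/n_a$ give the oracle variance. The rest, multiplied by $n$, has expectation $O(1/n)$.
\end{proof}

\end{document}
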